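# A SHORT EXISTENCE PROOF FOR THE MINIMIZING FLOWS OF THE MONGE–KANTOROVICH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one elementary construction which proves both existence theorems of Angenent, Haker, and Tannenbaum for their cost reducing flow. The domains are bounded and Lipschitz, and the source density is positive and $C^{1,\alpha}$. The first theorem is short time existence for $C^{1,\alpha}$ initial maps, when the cost and the boundary of the source domain are $C^{2,\alpha}$. The second is global existence for the regularized flow from any transport plan, when the cost is $C^1$ and the smoothing kernel is $C^{1,\alpha}$. The inverse of the rearrangement is obtained as a limit of compositions of maps $\mathrm{id}-hv$, whose Hölder norms are controlled by the chain rule. Invariance of the domain then follows from conservation of mass.

**Key words.** optimal transport, gradient flows, Hölder spaces, semi-Lagrangian scheme

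**AMS subject classifications.** 35A01, 35Q49, 49Q22

## 1. Introduction

In this paper, we give a short proof of the two existence theorems for the flow introduced by Angenent, Haker, and Tannenbaum [2]. Both come from a single proposition, which is proved in the manner of Peano's theorem for ordinary differential equations.

The *Monge–Kantorovich problem* asks for the cheapest way to carry one distribution of mass onto another. Fix $0<\alpha<1$, and let $\Omega_0,\Omega_1\subset\mathbb R^d$ be bounded connected Lipschitz domains, carrying measures $\mu_0,\mu_1$ of equal mass. We assume throughout that $\mu_0$ has a density, again written $\mu_0$, which is $C^{1,\alpha}$ and positive on $\bar\Omega_0$. Given a cost function $\Phi\in C^1(\bar\Omega_0\times\bar\Omega_1)$, one wants to minimize
$$\int\Phi(x,u(x))\,\mathrm d\mu_0(x)$$
among the *measure preserving* maps $u$, i.e., those with $u_\#\mu_0=\mu_1$.

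**1.1. Transport plans.** Let $\mathfrak X$ be the set of nonnegative Borel measures on $\bar\Omega_0\times\bar\Omega_1$ with marginals $\mu_0$ and $\mu_1$. Each $\gamma\in\mathfrak X$ can be written as $\mathrm d\gamma(x,y)=\mathrm dP_x(y)\,\mathrm d\mu_0(x)$ for a Borel family of probability measures $P_x$ [1, Theorem 5.3.1]. For a bounded Borel function $F$ put $\mathbb E_\gamma(F\mid x)=\int F(x,y)\,\mathrm dP_x(y)$. This function is determined almost everywhere by the identity
$$\int\phi(x)F(x,y)\,\mathrm d\gamma=\int\phi(x)\,\mathbb E_\gamma(F\mid x)\,\mathrm d\mu_0\qquad\text{for all bounded Borel }\phi.\tag{1}$$
A measure preserving map $u$ gives the plan $\gamma=(\mathrm{id},u)_\#\mu_0$, for which $\mathbb E_\gamma(F\mid x)=F(x,u(x))$.

**1.2. The flow.** Let $\mathfrak H=L^2(\Omega_0;\mathbb R^d)$, and let $\mathfrak H_{\rm div}$ consist of the fields orthogonal to $\nabla\varphi$ for every $\varphi\in C^1(\bar\Omega_0)$. The Helmholtz projection $\mathcal P$ is the orthogonal projection onto $\mathfrak H_{\rm div}$. Given a bounded operator $\mathcal A$ on $\mathfrak H$, we set
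$$\mathcal B=\mathcal P\mathcal A^2\mathcal P .$$

A *solution* with initial plan $\gamma^0\in\mathfrak X$ is a family of $\mu_0$ preserving $C^1$ diffeomorphisms $s^t$ of $\bar\Omega_0$, continuously differentiable in $t$, such that $s^0=\mathrm{id}$ and
$$\partial_ts^t=v^t\circ s^t,\qquad v^t=-\frac1{\mu_0}\mathcal B\,\mathbb E_{\gamma^t}(\Phi_x\mid x),\qquad\gamma^t=(s^t\times\mathrm{id})_\#\gamma^0.\tag{2}$$
If $\gamma^0$ comes from a map $u^0$, then $\gamma^t$ comes from the map $u^t$ defined by $u^t\circ s^t=u^0$. For $u^0\in C^1$ these maps satisfy
$$\partial_tu^t+v^t\cdot\nabla u^t=0,\qquad v^t=-\frac1{\mu_0}\mathcal B\{\Phi_x(x,u^t(x))\}.\tag{3}$$
The flow is *unregularized* if $\mathcal A=I$, so that $\mathcal B=\mathcal P$, and *regularized* if $\mathcal A$ is a smoothing operator.

THEOREM 1.1. *Assume that $\partial\Omega_0$ is $C^{2,\alpha}$, that $\Phi_x\in C^{1,\alpha}(\bar\Omega_0\times\bar\Omega_1)$, and that $\mathcal A=I$. For every measure preserving $u^0\in C^{1,\alpha}(\bar\Omega_0;\bar\Omega_1)$, problem* (2) *has a solution for*
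$$0\le t<T=c\,(1+\|u^0\|_{1,\alpha})^{-1-\alpha},$$
*where $c>0$ does not depend on $u^0$. The maps $s^t$, $u^t$, and $v^t$ are bounded in $C^{1,\alpha}$, uniformly in $t$, and $u^t$ is the only $C^1$ solution of* (3) *starting at $u^0$.*

*The same holds for every $\mathcal A$ such that $\mathcal B$ is bounded on $C^{1,\alpha}$. The constants depend on $\mathcal A$ only through a bound for the norm of $\mathcal B$ on that space.*

THEOREM 1.2. *Assume that $\mathcal B$ has an integral kernel $K\in C^{1,\alpha}(\bar\Omega_0\times\bar\Omega_0)$. For every $\gamma^0\in\mathfrak X$, problem* (2) *has a solution for all $t\ge0$, with $s^t\in C^{1,\alpha}$. If $\Phi$ is $C^2$, this solution is unique.*

These contain Theorems 1.1 and 1.2 of [2], the latter in the precise form given there as Theorem 9.1. The results of [2] are announced for smooth domains and densities, and the regularity of $\Phi$ and $\mu_0$ in Theorem 1.1 is that used in [2, equation (71)]. Section 6 compares the hypotheses further and treats rectangles.

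**1.3. The method and earlier work.** In [2], Theorem 1.2 is obtained from a fixed point theorem, after the nonlinearity has been extended so as to leave the boundary invariant. Theorem 1.1 is then approached through the regularized flows. This requires a family of smoothing operators, Hölder estimates for inverses and compositions, and a nonlinear differential inequality.

For quadratic cost and uniform density, Brenier [3] points out that energy estimates give local solutions from smooth data, and Nguyen and Nguyen [10] obtain global solutions near maps with strictly convex potential. Mecherbet and Sueur [7] quote the Hölder result from [2] and prove time analyticity of the trajectories.

The argument closest to ours is Constantin's [4], for the Euler equations without boundary. Its unknown is the inverse $a^t=(s^t)^{-1}$, or back-to-labels map. It solves linear transport equations by characteristics, bounds the solutions in $C^{1,\alpha}$ by Gronwall's inequality, and shows that the iteration contracts in a weaker norm.

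We keep this unknown, but replace those three steps by the explicit formula
$$a^{t+h}=a^t\circ(\mathrm{id}-hv^t).$$
Each step multiplies a Hölder seminorm of $a^t$ by at most $1+O(h)$, and the Arzelà–Ascoli theorem gives a limit. The approximations need not preserve either the measure or the domain. A one-line computation shows that the limit preserves $\mu_0$, and so it also preserves the support of $\mu_0$, which is $\bar\Omega_0$.

The existence proof therefore involves no auxiliary differential equation, no fixed point or contraction argument, and no study of trajectories at the boundary. Theorem 1.1 needs no smoothing operator. Beyond calculus and measure theory, we quote Whitney's extension theorem and, as [2] does, the Schauder estimate for the Neumann problem.

The ingredients are not new. The time step is the semi-Lagrangian step of Courant, Isaacson, and Rees [5], and compositions of back-to-labels maps are used numerically in [8]. Piccoli and Rossi [11] use time stepping to construct solutions of nonlocal continuity equations. Conservation of the distribution of $a^t$ is noted in [4]. Our contribution is to combine them into the proof below.

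## 2. Hölder norms and compositions

In this section, we introduce the class of maps in which the construction takes place.

**2.1. Notation.** For a $C^1$ map $f:\mathbb R^n\to\mathbb R^m$ we write
$$[\mathrm df]_\alpha=\sup_{x\ne x'}\frac{|\mathrm df(x)-\mathrm df(x')|}{|x-x'|^\alpha},\qquad N(f)=\|\mathrm df\|_\infty+[\mathrm df]_\alpha,\qquad\|f\|_{1,\alpha}=\|f\|_\infty+N(f).$$
Matrices carry the operator norm, so $N(\mathrm{id})=1$.

For a function on $\bar\Omega_0$, $\bar\Omega_0\times\bar\Omega_0$, or $\bar\Omega_0\times\bar\Omega_1$, we let $\|f\|_{1,\alpha}$ be the least norm of an extension to the whole space. The minimum is attained, by Arzelà–Ascoli. This norm is equivalent to the usual one. Indeed, Whitney's theorem [12, Chapter VI, Theorem 4] gives an extension of norm at most $CM$ whenever $|f|$, $|\mathrm df|$, and $[\mathrm df]_\alpha$ are at most $M$ on a closed set and the first order Taylor remainder there is at most $M|x-x'|^{1+\alpha}$. On our sets the remainder bound follows by integrating along a path of length at most $C|x-x'|$.

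**2.2. The chain rule.** From $\mathrm d(f\circ g)=(\mathrm df\circ g)\,\mathrm dg$ we get
$$\|\mathrm d(f\circ g)\|_\infty\le\|\mathrm df\|_\infty\|\mathrm dg\|_\infty,\qquad[\mathrm d(f\circ g)]_\alpha\le\|\mathrm df\|_\infty[\mathrm dg]_\alpha+[\mathrm df]_\alpha\|\mathrm dg\|_\infty^{1+\alpha}.$$
Adding these gives
$$N(f\circ g)\le N(f)\max\{1,N(g)\}^{1+\alpha}.\tag{4}$$
There is no constant in front of the right-hand side, which is why (4) can be iterated.

For $r\ge0$, let $\mathcal D_r$ be the set of $C^1$ maps $a:\mathbb R^d\to\mathbb R^d$ such that
$$N(a)\le e^r,\qquad|a(x)-a(x')|\ge e^{-r}|x-x'|\quad\text{for all }x,x'.\tag{5}$$

LEMMA 2.1.

(A) *If $a\in\mathcal D_r$ and $N(w)\le\delta\le\frac12$, then $a\circ(\mathrm{id}-w)\in\mathcal D_{r+2\delta}$.*

(B) *If $a_n\in\mathcal D_r$ and $a_n\to a$ pointwise, then $a\in\mathcal D_r$, and $a_n\to a$ in $C^1$ on compact sets.*

(C) *Every $a\in\mathcal D_r$ is a diffeomorphism of $\mathbb R^d$, and $N(a^{-1})\le2e^{4r}$.*

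*Proof.* (A) By (4), the composition multiplies $N$ by at most $(1+\delta)^{1+\alpha}\le e^{2\delta}$. The map $\mathrm{id}-w$ multiplies distances by at least $1-\delta\ge e^{-2\delta}$.

(B) This is the Arzelà–Ascoli theorem, since both inequalities in (5) pass to the limit.

(C) By (5), $a$ is injective, its range is closed, and $|(\mathrm da)^{-1}|\le e^r$. The range is also open, by the inverse function theorem, so it is $\mathbb R^d$. Since $\mathrm d(a^{-1})=(\mathrm da)^{-1}\circ a^{-1}$, the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives $[\mathrm d(a^{-1})]_\alpha\le e^{(3+\alpha)r}$. ∎

## 3. Construction of the rearrangement

In this section, we construct $s^t$ when the velocity is a given function of $(s^t)^{-1}$.

PROPOSITION 3.1. *Let $R>0$ and $0<T\le\infty$. Let $V$ assign a vector field on $\bar\Omega_0$ to each $a\in\bigcup_{r<2RT}\mathcal D_r$, and assume that*

(V1) $\|V(a)\|_{1,\alpha}\le R$;

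(V2) $\mu_0V(a)\in\mathfrak H_{\rm div}$;

(V3) *$V(a_n)\to V(a)$ in $\mathfrak H$ whenever $a_n\to a$ pointwise within one $\mathcal D_r$, $r<2RT$.*

*Then there are maps $a^t\in\mathcal D_{2Rt}$, $0\le t<T$, with $a^0=\mathrm{id}$, which are $C^1$ in $(t,x)\in[0,T)\times\bar\Omega_0$. Their inverses $s^t$ map $\bar\Omega_0$ onto itself, preserve $\mu_0$, and satisfy $\partial_ts^t=v^t\circ s^t$ on $\bar\Omega_0$, where $v^t=V(a^t)$ is continuous in $(t,x)$.*

*Proof. The approximations.* Let $0<h\le1/(2R)$, $t_k=kh$, and $a_h^0=\mathrm{id}$. Suppose that $t_k<T$ and that $a_h^{t_k}\in\mathcal D_{2Rt_k}$ has been defined. Choose any extension $v_k$ of $V(a_h^{t_k})$ to $\mathbb R^d$ with $\|v_k\|_{1,\alpha}\le R$, and put
$$a_h^t=a_h^{t_k}\circ\big(\mathrm{id}-(t-t_k)v_k\big)\qquad(t_k\le t\le t_{k+1},\ t<T).\tag{6}$$
Lemma 2.1(A) gives $a_h^t\in\mathcal D_{2Rt}$, so the recursion continues. Between the nodes we have
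$$\partial_ta_h^t(x)=-\mathrm da_h^{t_k}\big(x-(t-t_k)v_k(x)\big)\,v_k(x),\tag{7}$$
which is bounded by $Re^{2Rt}$. Thus the $a_h$ are locally Lipschitz in $(t,x)$, uniformly in $h$. Along some sequence $h\to0$ they converge locally uniformly on $[0,T)\times\mathbb R^d$. By Lemma 2.1(B), the limit satisfies $a^t\in\mathcal D_{2Rt}$. Set $v^t=V(a^t)$.

*The limiting equation.* By (V1) the fields $V(a)$ are bounded and equicontinuous, so the convergence in (V3) is uniform on $\bar\Omega_0$. This and Lemma 2.1(B) show that $v^t(x)$ and $\mathrm da^t(x)$ are continuous in $(t,x)$.

Fix $t$ and take $k=\lfloor t/h\rfloor$. Then $a_h^{t_k}\to a^t$ pointwise within $\mathcal D_{2Rt}$. By the same two facts, the right-hand side of (7) tends to $-\mathrm da^t(x)v^t(x)$ for each $x\in\bar\Omega_0$. Integrating (7) in time and using dominated convergence, we obtain
$$\partial_ta^t=-\mathrm da^t\,v^t\qquad\text{on }[0,T)\times\bar\Omega_0.\tag{8}$$

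*The measure and the domain.* For $\varphi\in C^1(\mathbb R^d)$, equation (8) and (V2) give
$$\frac d{dt}\int_{\Omega_0}\varphi\circ a^t\,\mathrm d\mu_0=-\int_{\Omega_0}\nabla(\varphi\circ a^t)\cdot\mu_0v^t\,\mathrm dx=0.$$
Hence $(a^t)_\#\mu_0=\mu_0$ as measures on $\mathbb R^d$. A homeomorphism which preserves a measure preserves its support, so $a^t(\bar\Omega_0)=\bar\Omega_0$. The inverse $s^t$ therefore also preserves $\mu_0$ and $\bar\Omega_0$.

*The velocity of $s^t$.* Let $z\in\bar\Omega_0$, $x=s^t(z)$, and $x'=s^{t+\delta}(z)$. Since $a^{t+\delta}(x')=z=a^t(x)$, equation (8) gives
$$a^{t+\delta}(x')-a^{t+\delta}(x)=\delta\,\mathrm da^t(x)v^t(x)+o(\delta).$$
By (5) we have $x'-x=O(\delta)$, so the left-hand side equals $\mathrm da^t(x)(x'-x)+o(\delta)$. Canceling the invertible matrix $\mathrm da^t(x)$ yields $x'-x=\delta v^t(x)+o(\delta)$. ∎

## 4. Global existence for the regularized flow

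In this section, we prove Theorem 1.2.

**4.1. Existence.** Write $\mathrm d\gamma^0(z,y)=\mathrm dP_z(y)\,\mathrm d\mu_0(z)$. For $x,z\in\bar\Omega_0$ put
$$G(x,z)=\int\Phi_x(x,y)\,\mathrm dP_z(y),$$
and let $G(x,z)=0$ for $z\notin\bar\Omega_0$. Then $G$ is bounded and Borel, and the functions $G(\cdot,z)$ are equicontinuous. Define
$$V(a)=-\frac1{\mu_0}\mathcal B\{G(x,a(x))\}.$$

Condition (V2) holds because $\mathcal B$ takes values in $\mathfrak H_{\rm div}$. Differentiating $\mathcal Bw(x)=\int K(x,\xi)w(\xi)\,\mathrm d\xi$ under the integral gives $\|\mathcal Bw\|_{1,\alpha}\le C\|w\|_\infty$. Hence (V1) holds with one constant $R$ on all the sets $\mathcal D_r$.

For (V3), let $a_n\to a$ pointwise in $\mathcal D_r$. Using a fine partition of unity $\{\chi_i\}$ on $\bar\Omega_0$, we can approximate $G$ uniformly by finite sums $\sum_i\chi_i(x)G(x_i,z)$. It therefore suffices to show that $g\circ a_n\to g\circ a$ in $L^2(\Omega_0)$ for each $g\in L^2(\mathbb R^d)$. This is clear when $g$ is continuous with compact support. The general case follows by density, since a change of variables gives $\|g\circ b\|_{L^2}\le e^{rd/2}\|g\|_{L^2}$ for all $b\in\mathcal D_r$.

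Proposition 3.1 now applies with $T=\infty$. Since $s^t$ preserves $\mu_0$, the measure $\gamma^t=(s^t\times\mathrm{id})_\#\gamma^0$ lies in $\mathfrak X$, and for bounded Borel $\phi$,
$$\int\phi(x)\Phi_x(x,y)\,\mathrm d\gamma^t=\int\phi(s^t(z))\,G(s^t(z),z)\,\mathrm d\mu_0(z)=\int\phi(x)\,G(x,a^t(x))\,\mathrm d\mu_0(x).$$
By (1) this says that $\mathbb E_{\gamma^t}(\Phi_x\mid x)=G(x,a^t(x))$. Thus $s^t$ solves (2). It is $C^{1,\alpha}$ by Lemma 2.1(C).

**4.2. Uniqueness.** Here we argue as in [2]. By (1), every solution satisfies
$$\partial_ts^t(x)=-\int\frac{K(s^t(x),s^t(z))\,\Phi_x(s^t(z),y)}{\mu_0(s^t(x))\,\mu_0(s^t(z))}\,\mathrm d\gamma^0(z,y),\tag{9}$$
which is equation (50) of [2]. If $\Phi$ is $C^2$, the integrand is a Lipschitz function of $(s^t(x),s^t(z))$, uniformly in $y$. For two solutions of (9) starting at the identity, $m(t)=\|s^t-\tilde s^t\|_\infty$ then satisfies $m(t)\le C\int_0^tm$. Hence $m=0$. ∎

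## 5. The unregularized flow—short time existence

In this section, we prove Theorem 1.1. Section 4 is not used.

**5.1. The Helmholtz projection.** We quote the Schauder estimate for the Neumann problem [9, Theorems 3.1 and 4.1]. *Let $\Omega_0$ be a bounded connected $C^{2,\alpha}$ domain in $\mathbb R^d$, $d\ge2$, with outer normal $\nu$. Let $f\in C^{0,\alpha}(\bar\Omega_0)$ and $g\in C^{1,\alpha}(\partial\Omega_0)$ satisfy $\int_{\Omega_0}f=\int_{\partial\Omega_0}g$. Then the problem $\Delta p=f$, $\partial_\nu p=g$ has a solution with $\|p\|_{2,\alpha}\le C(\|f\|_{0,\alpha}+\|g\|_{1,\alpha})$.*

For $w\in C^{1,\alpha}$, take $f=\operatorname{div}w$ and $g=\nu\cdot w$. The divergence theorem gives $w-\nabla p\in\mathfrak H_{\rm div}$, so $\mathcal Pw=w-\nabla p$. Thus $\mathcal P$ is bounded on $C^{1,\alpha}$. (For $d=1$ one has $\mathcal P=0$.) In every case of Theorem 1.1, then, $\mathcal B$ is bounded on $C^{1,\alpha}$.

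**5.2. Existence.** Extend $u^0$ to $\mathbb R^d$ and $\Phi_x$ to $\mathbb R^{2d}$ without increasing their norms, and define
$$W(a)(x)=\Phi_x\big(x,u^0(a(x))\big),\qquad V(a)=-\frac1{\mu_0}\mathcal BW(a).$$
For $a\in\mathcal D_1$, two applications of (4) give
$$\|u^0\circ a\|_{1,\alpha}\le e^2\|u^0\|_{1,\alpha},\qquad\|W(a)\|_{1,\alpha}\le\|\Phi_x\|_{1,\alpha}\big(1+e^2\|u^0\|_{1,\alpha}\big)^{1+\alpha}.\tag{10}$$
So (V1) holds on $\mathcal D_1$ with $R=C(1+\|u^0\|_{1,\alpha})^{1+\alpha}$. Condition (V2) holds because $\mathcal B$ takes values in $\mathfrak H_{\rm div}$. Condition (V3) holds because $W(a_n)\to W(a)$ uniformly on $\bar\Omega_0$.

Apply Proposition 3.1 with $T=1/(2R)$, and put $u^t=u^0\circ a^t$ on $\bar\Omega_0$. Since $a^t(\bar\Omega_0)=\bar\Omega_0$, only the original values of $u^0$ and $\Phi_x$ enter. We have $u^t\circ s^t=u^0$ and $W(a^t)(x)=\Phi_x(x,u^t(x))$, so (2) holds, and (3) follows from (8). The bounds on $u^t$, $v^t$, and $s^t$ are given by (10), (V1), and Lemma 2.1(C), respectively.

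**5.3. Uniqueness.** Let $\tilde u^t:\bar\Omega_0\to\bar\Omega_1$ be another $C^1$ solution of (3) starting at $u^0$, with velocity $\tilde v^t$. The difference $w=u-\tilde u$ satisfies
$$\partial_tw+\tilde v\cdot\nabla w=(\tilde v-v)\cdot\nabla u .$$
Multiply by $2\mu_0w$ and integrate. The transport term vanishes because $\mu_0\tilde v\in\mathfrak H_{\rm div}$. Also $\|\tilde v-v\|_{\mathfrak H}\le C\|w\|_{\mathfrak H}$, because $\Phi_x$ is Lipschitz. Hence $\frac d{dt}\int|w|^2\,\mathrm d\mu_0\le C\int|w|^2\,\mathrm d\mu_0$, and $w=0$. ∎

## 6. Remarks on the hypotheses

The proofs are complete. In this section, we relate our assumptions to some auxiliary statements in [2].

**6.1. The boundary.** The boundedness of $\mathcal P$ on $C^{1,\alpha}$ is stated in [2, Lemma 7.2] for $C^{1,\alpha}$ boundaries, but one more derivative is needed in general. In the plane, a boundary arc tangent to a nonvanishing $C^{1,\alpha}$ field lies on an orbit of that field, and is therefore $C^{2,\alpha}$. This does not affect [2, Theorem 1.1], where the boundary is smooth.

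**6.2. Uniformity in the smoothing parameter.** The last part of Theorem 1.1 gives the $\varepsilon$-independent estimate of [2, Lemma 11.1] for every family $\mathcal A_\varepsilon$ which is uniformly bounded on $C^{1,\alpha}$. That is the property used in the proof of the lemma.

We keep it as a hypothesis because, contrary to [2, Lemma 8.1], the Neumann heat semigroup does not have it. If $e^{\varepsilon\Delta_N}w$ stays bounded in $C^{1,\alpha}$ as $\varepsilon\searrow0$, then it converges to $w$ in $C^1$, which forces $\partial_\nu w=0$. Our treatment of $\mathcal A=I$ involves no such limit.

**6.3. Rectangles.** Theorem 1.2 applies to rectangles as it stands. The unregularized flow is different, because $\mathcal P$ does not preserve $C^{1,\alpha}$ on a square. Indeed, $\mathcal P$ preserves the curl, whereas a $C^1$ field tangent to the sides has zero curl at the corners.

The conclusion of Theorem 1.1 for $\mathcal A=I$ does hold on $\Omega_0=\prod_j(0,L_j)$ under the compatibility condition
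$$\Phi_{x_j}(x,u^0(z))=0\qquad\text{whenever }x_j=z_j\in\{0,L_j\}.\tag{11}$$
This is satisfied, for example, if the cost is quadratic, $\Omega_1=\Omega_0$, and $u^0$ maps each face into itself. To prove the claim, define
$$(Qw)_j=w_j-\Big(1-\frac{x_j}{L_j}\Big)w_j\big|_{x_j=0}-\frac{x_j}{L_j}\,w_j\big|_{x_j=L_j}.$$
For $w\in C^{1,\alpha}$ the field $Qw$ is $C^{1,\alpha}$ and tangent to the faces. The even periodic extension of $\operatorname{div}Qw$ is thus $C^{0,\alpha}$ with mean zero. It equals $\Delta p$ for an even periodic $p$ of mean zero, and $\mathcal PQw=Qw-\nabla p$. The interior Schauder estimate [6, Chapter 4] gives $\|p\|_{2,\alpha}\le C\|\Delta p\|_{0,\alpha}$, so $\mathcal PQ$ is bounded on $C^{1,\alpha}$.

Since $Q$ preserves uniform convergence, section 5.2 applies with $\mathcal PQ$ in place of $\mathcal B$. The resulting velocity is Lipschitz and tangent to the faces, so $s^t$ maps each face onto itself. By (11) we then have $QW(a^t)=W(a^t)$, and $s^t$ solves (2) with $\mathcal B=\mathcal P$. Section 5.3 is unchanged.
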